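# The Worst-Case Sample Error of Coefficient Regularization with Fixed Centers and Bounded Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sheng and Xiang bounded the sample error of $l_2$ coefficient regularized regression with a Lipschitz loss by $O(\lambda^{-1}m^{-1/2})$. We determine how far this can be improved when the outputs and the kernel are bounded and the $N$ centers are fixed before sampling. We prove an upper bound for every coercive convex Lipschitz loss and a lower bound for the absolute loss. They agree up to constant factors for all $\lambda>0$, $m\ge48$, $N\ge2$ and confidence parameters $e^{-m}\le\delta\le e^{-6}$. At fixed confidence, the worst case over Mercer kernels has order $\lambda^{-1/6}m^{-1/3}$ for $m^{-2}\le\lambda\le m^{-1/2}$, independently of $N$. Over general kernels with $N=m$ it has order $(\lambda m)^{-1/2}$ for all $\lambda\le1$.

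**Key Words:** Coefficient regularization, Lipschitz loss, sample error, lower bound, generalized gradient, Mercer kernel.

## 1 Introduction

The error of a regularized kernel method is usually split into a part caused by the penalty and a part caused by sampling. This paper determines the worst-case size of the second part for the scheme of Sheng and Xiang [8].

Let $X$ be a compact metric space and $\rho$ a Borel probability measure on $X\times\mathbb R$ with marginal $\rho_X$. Let $\rho_z$ be the empirical measure of an i.i.d. sample $z=((x_i,w_i))_{i=1}^m$. Take a continuous kernel $K$ on $X\times X$ and centers $\overline Y=\{y_1,\dots,y_N\}\subset X$ that do not depend on $z$. We assume throughout that

$$|K(x,y)|\le1\quad\text{and}\quad |w|\le1\ \text{ almost surely}.\tag{1}$$

The kernel is a *Mercer kernel* if it is also symmetric and positive semi-definite.

**Definition 1.** *An admissible loss is a convex, 1-Lipschitz function $V:\mathbb R\to[0,\infty)$ with $V(0)=0$ and $|u|\le C_V(1+V(u))$ for some constant $C_V$.*

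By convexity, the last condition only says that $V$ is coercive. The absolute, pinball and $\varepsilon$-insensitive losses are admissible.

For $\alpha\in\mathbb R^N$ put $f_\alpha=\sum_j\alpha_jK(\cdot,y_j)$ and $\|\alpha\|_N^2=N\sum_j\alpha_j^2$. With $\mathcal E(f)=\int V(w-f(x))\,d\rho$, define

$$F(\alpha)=\mathcal E(f_\alpha)+\lambda\|\alpha\|_N^2,\qquad F_z(\alpha)=\int V(w-f_\alpha(x))\,d\rho_z+\lambda\|\alpha\|_N^2,\tag{2}$$

and let $\alpha^{(\rho)}$ and $\alpha_z$ be their minimizers. Minimizing $F_z$ is the coefficient regularized scheme of [8, 12], where $N=m$. We study the sample error $S$ and the regularized excess error $G$,

$$S=\mathcal E(f_{\alpha_z})-\mathcal E(f_{\alpha^{(\rho)}}),\qquad G=F(\alpha_z)-F(\alpha^{(\rho)}).$$

Building on the subgradient method of [4], Theorem 1 of [8] states that, with confidence $1-\delta$,

$$|S|\le\frac{4\,(4\log\frac2\delta+\sqrt m)\log\frac2\delta}{\lambda m}.\tag{3}$$

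It requires no bound on the outputs.

Better estimates are known under (1). Stability [3] gives $EG=O(1/(\lambda m))$, and [9] gives $G=O(\log(1/\delta)/(\lambda m))$ with confidence $1-\delta$. By strong convexity, $|S|=O(\sqrt{\log(1/\delta)/(\lambda m)})$ whenever this quantity is at most one. For kernels with entropy numbers $O(1/i)$, the oracle inequality [10, Theorem 7.23] contains a term of order $(\lambda m^2)^{-1/3}$. That inequality concerns a clipped predictor and multiplies the approximation error by a constant larger than one, so it bounds neither $S$ nor $G$.

We know of no earlier matching lower bounds for $S$. The exact answer has the following features.

- The order $(\lambda m)^{-1/2}$ is attained for $\lambda\le1$ when there are enough centers. Otherwise it gives way to a law with exponent $1/6$.
- Positive semi-definiteness plays no role in (3), but it removes all dependence on the number of centers.
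- The answer has no logarithmic factor in $m$, $N$ or $\lambda$, and it requires no smoothness of the kernel.

## 2 Main Results

For $n,\nu\ge1$ write $\kappa=\nu/(\lambda n^2)$ and

$$\Psi(n,\nu)=\min\Big\{\frac1{\lambda\sqrt n},\ \frac1{\sqrt{\lambda n}},\ \max(\kappa^{1/6},\kappa^{1/2})\Big\}.$$

We put $t=\log(1/\delta)$ and distinguish two cases:

$$\nu=1\ \text{ for Mercer kernels},\qquad \nu=N\ \text{ for general kernels}.\tag{4}$$

**Theorem 1.** *Let $V$ be admissible, let (1) hold, and let $\nu$ be given by (4). For any fixed centers, $\lambda>0$ and $1\le t\le m$, with confidence $1-\delta$,*

$$|S|\le C\big(\Psi(m,\nu)+\Psi(m/t,1)\big),\tag{5}$$

*where $C$ depends only on $C_V$.*

The next theorem shows that no further improvement is possible under these assumptions.

**Theorem 2.** *Let $V(u)=|u|$ and $N\ge2$. In each case of (4) there are a compact space $X$, a symmetric kernel of that class with $|K|\le1$, and $N$ distinct centers with the following property. For all $\lambda>0$, $m\ge48$ and $6\le t\le m$, there is a finitely supported $\rho$ with $0\le w\le1$ such that, with probability greater than $\delta$,*

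$$S\ge c\big(\Psi(m,\nu)+\Psi(m/t,1)\big).\tag{6}$$

*The constant $c>0$ is absolute.*

The distribution in Theorem 2 depends on the parameters, so this is a worst-case statement. For Mercer kernels, with $n=m/t$, the two theorems give the following orders.

| Range of $\lambda$ | Worst-case sample error |
|---|---|
| $\lambda\ge1$ | $\lambda^{-1}n^{-1/2}$ |
| $n^{-1/2}\le\lambda\le1$ | $\lambda^{-1/2}n^{-1/2}$ |
| $n^{-2}\le\lambda\le n^{-1/2}$ | $\lambda^{-1/6}n^{-1/3}$ |
| $\lambda\le n^{-2}$ | $\lambda^{-1/2}n^{-1}$ |

For example, take $N=m$, $\lambda=1/m$ and $\delta$ fixed. Then (3) gives $O(\sqrt m)$ and [9] gives $O(1)$. The true order is $m^{-1/3}$ for Mercer kernels and $1$ for general kernels.

For the absolute loss and $|w|\le M$, rescaling replaces $\lambda$ by $\lambda M$ and multiplies the error by $M$. When $M\ge1/\lambda$, (6) becomes $c\lambda^{-1}\sqrt{t/m}$. Thus the dependence of (3) on $\lambda$ and $m$ is optimal if the size of the outputs is unrestricted.

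We also find exactly when the bound of [9] is sharp for this scheme. Put

$$\Gamma(n,\nu)=\min\Big\{\frac1{\lambda n},\ \frac1{\sqrt{\lambda n}},\ \max(\kappa^{1/3},\kappa^{1/2})\Big\}.$$

**Corollary 1.** *Theorems 1 and 2 remain true with $G$ in place of $S$ and $\Gamma$ in place of $\Psi$.*

Small values of $\lambda$ matter when the target needs large coefficients. Balancing $\lambda R^2$ against the bound of [9] gives the learning rate $R\sqrt{t/m}$. For Mercer kernels, $R$ can be replaced by $\sqrt R$.

**Corollary 2.** *Under the conditions of Theorem 1, let $K$ be a Mercer kernel, $1\le R\le m/t$ and $\lambda=R^{-3/2}\sqrt{t/m}$. With confidence $1-\delta$,*

$$\mathcal E(f_{\alpha_z})\le\min_{\|\alpha\|_N\le R}\mathcal E(f_\alpha)+C\sqrt{Rt/m}.$$

Section 3 proves Theorem 1. Section 4 constructs the examples and proves Theorem 2 and the corollaries.

Below, $c>0$ is an absolute constant and $C$ depends at most on $C_V$. Both may change from line to line. An unmarked norm is the Euclidean or Hilbert norm, and $u_+=\max(u,0)$. By (1) and the Cauchy–Schwarz inequality, $\|f_\alpha\|_\infty\le\|\alpha\|_N$.

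## 3 Sample Error Analysis

A bound on $\mathcal E(f)$ controls $f$ only in $L^1(\rho_X)$. We therefore need a deviation estimate that makes full use of an $L^1$ constraint.

### 3.1 Probabilistic tools

We use three standard facts, for which see [1]. Let $g$ be a standard Gaussian vector in $\mathbb R^m$ and let $\chi_1,\dots,\chi_m$ be independent random signs, both independent of the sample.

**(F1)** If $\phi$ is $L$-Lipschitz and $E\phi(g)=0$, then

$$P(|\phi(g)|>u)\le2e^{-u^2/(2L^2)},\qquad E\phi(g)^2\le E\|\nabla\phi(g)\|^2.$$

**(F2)** Let $\mathcal F$ be a compact subset of $C(X)$ and $\mathcal R=E\sup_{f\in\mathcal F}\frac1m\sum_i\chi_if(x_i)$. If $\phi$ is measurable and $\phi(x,w,\cdot)$ is 1-Lipschitz and vanishes at zero, symmetrization and contraction give

$$E\sup_{f\in\mathcal F}\int\phi(x,w,f(x))\,d(\rho-\rho_z)\le2\mathcal R.$$

Moreover, $\mathcal R\le\sqrt{\pi/2}\;E\sup_{f\in\mathcal F}\frac1m\sum_ig_if(x_i)$.

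**(F3)** Let $\Omega=\sup_\xi\int\xi\,d(\rho-\rho_z)$, where $\xi$ runs over a class that contains zero, is separable in the uniform norm, and satisfies $|\xi|\le s$ and $\int\xi^2d\rho\le v$. Talagrand's inequality, in the form of [2], gives with probability at least $1-e^{-t}$

$$\Omega\le2E\Omega+\sqrt{2vt/m}+3st/m.$$

### 3.2 The localized deviation

For $s,A>0$ let

$$\mathcal F(s,A)=\{f_\beta:\ \|\beta\|_N\le s,\ \|f_\beta\|_{L^1(\rho_X)}\le A\},$$

$$B(n,\nu)=\min\Big\{\frac s{\sqrt n},\ \sqrt{\frac{As\sqrt\nu}n}+\frac{s\sqrt\nu}n\Big\}.$$

Write $\xi_f(x,w)=V(w-f_{\alpha^{(\rho)}}(x)-f(x))-V(w-f_{\alpha^{(\rho)}}(x))$.

**Proposition 1.** *Under the conditions of Theorem 1, for fixed $s$ and $A$, with confidence $1-\delta$,*

$$\Omega:=\sup_{f\in\mathcal F(s,A)}\int\xi_f\,d(\rho-\rho_z)\le C\big(B(m,\nu)+B(m/t,1)\big).\tag{7}$$

The proof rests on a lemma that replaces Gaussian coefficients by uniformly small ones, at a cost independent of $m$. Its method, repeated truncation, was used by Lyubarskii and Vershynin [7] for frames satisfying an uncertainty principle. Here the vectors are arbitrary, and Gaussian concentration takes the place of that principle. A related approximation of a mean by reweighted samples, with an error depending on the dimension, appears in [5].

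**Lemma 1.** *Let $\psi_1,\dots,\psi_m$ lie in the unit ball of a Hilbert space $\mathcal H$, and let $\varepsilon>0$. There is a continuous map $h:\mathbb R^m\to[-\varepsilon,\varepsilon]^m$ such that, for every $v\in\mathcal H$,*

$$E\Big(\sum_{i=1}^m(g_i-h_i(g))\langle\psi_i,v\rangle\Big)^2\le\Big(\frac{32\|v\|}{\varepsilon}\Big)^2.\tag{8}$$

**Proof.** Define $Tv=(\langle\psi_i,v\rangle)_{i\le m}$. The Gram matrix $TT^*$ has diagonal entries at most one. For $j\ge0$ put

$$a_j=4\cdot16^j\varepsilon^{-2},\qquad c_j=2^{-j-1}\varepsilon.$$

Let $Q_j$ be the orthogonal projection onto the eigenvectors of $TT^*$ with eigenvalue greater than $a_j$. Since $TT^*-a_jQ_j$ is positive semi-definite, and the remaining eigenvalues are at most $a_j$, we have

$$\|Q_je_i\|^2\le a_j^{-1},\qquad\|(I-Q_j)Tv\|^2\le a_j\|v\|^2,\tag{9}$$

where $e_i$ are the coordinate vectors.

Start from $u_0=g$. Obtain $h^{(j)}$ by clipping each coordinate of $Q_ju_j$ to $[-c_j,c_j]$, and set

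$$u_{j+1}=Q_ju_j-h^{(j)}.$$

For large $j$ we have $Q_j=0$, so the process terminates. The vector $h=\sum_jh^{(j)}$ lies in $[-\varepsilon,\varepsilon]^m$, and telescoping gives

$$g-h=\sum_{j\ge0}(I-Q_j)u_j.\tag{10}$$

The map that subtracts from a real number its clipped value is odd and 1-Lipschitz. Hence every $u_j$ is an odd, 1-Lipschitz function of $g$. By (9), the coordinate $(Q_ju_j)_i$ is centered and $a_j^{-1/2}$-Lipschitz. Since $c_j^2a_j=4^j$, (F1) gives

$$P\big(|(Q_ju_j)_i|>c_j\big)\le\eta_{j+1}:=2e^{-4^j/2}.\tag{11}$$

Let $D_j$ be the diagonal matrix of the indicators of these events, and let $J_j$ be the Jacobian of $u_j$. The gradient of a Lipschitz function vanishes almost everywhere on its zero set. Therefore $J_{j+1}=D_jQ_jJ_j$ almost everywhere, and $\|\nabla\langle b,u_{j+1}\rangle\|\le\|D_jb\|$ for every $b\in\mathbb R^m$. With $\eta_0=1$, the second part of (F1) and (11) show that

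$$E\langle b,u_j\rangle^2\le\eta_j\|b\|^2\qquad(j\ge0).$$

Apply this with $b=(I-Q_j)Tv$. By (9), (10) and Minkowski's inequality,

$$\big(E\langle g-h,Tv\rangle^2\big)^{1/2}\le\|v\|\sum_{j\ge0}\sqrt{\eta_ja_j}=\frac{2\|v\|}\varepsilon\sum_{j\ge0}4^j\sqrt{\eta_j}.$$

The last series is smaller than 16. ∎

**Proof of (7).** In both cases of (4) there is a factorization

$$K(x,y_j)=\langle\psi(x),v_j\rangle,\qquad\|\psi(x)\|\le1,\quad\|v_j\|^2\le\nu.$$

For a Mercer kernel take $\psi(x)=K(x,\cdot)$ and $v_j=K(y_j,\cdot)$ in its reproducing kernel Hilbert space. For a general kernel take $\psi(x)=N^{-1/2}(K(x,y_j))_{j\le N}$ and $v_j=\sqrt Ne_j$.

Let $\mathcal R$ be as in (F2) for $\mathcal F=\mathcal F(s,A)$. For $f\in\mathcal F$ and $b\in\mathbb R^m$, the Cauchy–Schwarz inequality gives

$$\sum_ib_if(x_i)\le s\Big(\frac1N\sum_{j=1}^N\Big(\sum_ib_iK(x_i,y_j)\Big)^2\Big)^{1/2}.\tag{12}$$

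Taking $b=\chi$ shows that $\mathcal R\le s/\sqrt m$.

Next fix the inputs, apply Lemma 1 to the vectors $\psi(x_i)$, and use (12) with $b=g-h$. With $u=s\sqrt\nu/m$, we get

$$E_g\sup_{f\in\mathcal F}\frac1m\sum_ig_if(x_i)\le\varepsilon\sup_{f\in\mathcal F}\int|f|\,d\rho_z+\frac{32u}\varepsilon.$$

By (F2), applied to $-|f|$, the supremum on the right has expectation at most $A+2\mathcal R$. Thus

$$\mathcal R\le\sqrt{\pi/2}\,\big(\varepsilon(A+2\mathcal R)+32u/\varepsilon\big).$$

Choose $\varepsilon=\min\{1/6,\sqrt{u/A}\}$. The coefficient of $\mathcal R$ on the right is then below $1/2$, so $\mathcal R\le C(\sqrt{Au}+u)$. The two bounds on $\mathcal R$ and (F2) give $E\Omega\le CB(m,\nu)$.

Finally, $|\xi_f|\le|f|\le s$, so $\int\xi_f^2\,d\rho\le\min\{s^2,sA\}$. Since $t\le m$, the last two terms in (F3) are at most $CB(m/t,1)$. ∎

### 3.3 Proof of Theorem 1

Since $F(0)\le1$ and $F_z(0)\le1$, both minimizers satisfy $\|\alpha\|_N\le\lambda^{-1/2}$. Strong convexity gives

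$$\lambda\|\alpha-\alpha^{(\rho)}\|_N^2\le F(\alpha)-F(\alpha^{(\rho)}).\tag{13}$$

Now $|S|\le\|\alpha_z-\alpha^{(\rho)}\|_N$ and $S=G-\lambda(\|\alpha_z\|_N^2-\|\alpha^{(\rho)}\|_N^2)$. It follows that

$$|S|\le\min\{\sqrt{G/\lambda},\ G+2\sqrt G\}.\tag{14}$$

For a constant $\Lambda\ge1$ to be chosen, set

$$r=\Lambda\max\{\Gamma(m,\nu),\Gamma(m/t,1)\},\qquad s=\frac{\min\{\sqrt r,2\}}{\sqrt\lambda},\qquad A=2+C_V(4+r).$$

We localize by convexity, as in [11]. Suppose that $G>r$. Some $\alpha$ on the segment from $\alpha^{(\rho)}$ to $\alpha_z$ then satisfies $F(\alpha)-F(\alpha^{(\rho)})=r$. By (13) and the bounds on the two minimizers, $\|\alpha-\alpha^{(\rho)}\|_N\le s$.

Definition 1 gives $\|f\|_{L^1(\rho_X)}\le1+C_V(1+\mathcal E(f))$. Since $\mathcal E(f_\alpha)\le1+r$ and $\mathcal E(f_{\alpha^{(\rho)}})\le1$, we conclude that $f_\alpha-f_{\alpha^{(\rho)}}\in\mathcal F(s,A)$. Convexity also gives $F_z(\alpha)\le F_z(\alpha^{(\rho)})$. Therefore

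$$G>r\quad\Longrightarrow\quad\Omega\ge r.\tag{15}$$

Let $(n,\nu')$ be either $(m,\nu)$ or $(m/t,1)$, and let $\kappa=\nu'/(\lambda n^2)$. We claim that $B(n,\nu')\le Cr/\sqrt\Lambda$. Since $r\ge\Lambda\Gamma(n,\nu')$, one of three cases occurs.

(i) If $r\ge\Lambda/(\lambda n)$, then $s/\sqrt n\le\sqrt{r/(\lambda n)}\le r/\sqrt\Lambda$.

(ii) If $r\ge\Lambda/\sqrt{\lambda n}$, then $s/\sqrt n\le2/\sqrt{\lambda n}\le2r/\Lambda$.

(iii) If $r\ge\Lambda\max(\kappa^{1/3},\kappa^{1/2})$, put $u=s\sqrt{\nu'}/n=\min\{\sqrt r,2\}\sqrt\kappa$. Then $u\le r^2\Lambda^{-3/2}$ and $u\le2r/\Lambda$. Hence $Au\le C(u+ru)\le Cr^2/\Lambda$, and $\sqrt{Au}+u\le Cr/\sqrt\Lambda$.

This proves the claim. For $\Lambda$ large enough in terms of $C_V$, (7) gives $\Omega<r$ with confidence $1-\delta$. On this event (15) yields

$$G\le\Lambda\max\{\Gamma(m,\nu),\Gamma(m/t,1)\}.\tag{16}$$

The definitions of $\Gamma$ and $\Psi$ give $\min\{\sqrt{\Gamma/\lambda},\,\Gamma+2\sqrt\Gamma\}\le3\Psi$. Thus (14) and (16) imply (5). ∎

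## 4 Lower Bounds and Learning Rates

We build the examples in a linear model, where the solutions can be read from generalized gradients, and then realize that model by kernels.

### 4.1 The linear model

Let $\mathbb R^{D+1}$ have the basis $e_0,\dots,e_D$. For a finitely supported probability measure $\gamma$, put

$$\mathcal L_\gamma(\theta)=\int|w-\langle\theta,x\rangle|\,d\gamma,\qquad\theta^{(\gamma)}=\arg\min_\theta\{\mathcal L_\gamma(\theta)+\lambda\|\theta\|^2\}.\tag{17}$$

**Proposition 2.** *Let $\lambda>0$, and let $D\ge1$ and $n\ge48$ be integers. There are a finitely supported $\rho$, with $\|x\|_1\le1$ and $0\le w\le1$, and a set $\mathcal U$ of probability measures on its support such that:*

*(i) every $\gamma\in\mathcal U$ satisfies $\mathcal L_\rho(\theta^{(\gamma)})-\mathcal L_\rho(\theta^{(\rho)})\ge c\,\Psi(n,D)$;*

*(ii) for $n\le n'\le2n$, the empirical measure of $n'$ independent draws from $\rho$ lies in $\mathcal U$ with probability greater than $e^{-6}$;*

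*(iii) $\mathcal U$ is convex if $D=1$.*

We need an anti-concentration estimate.

**Lemma 2.** *Let $np\ge1$. Suppose that $\xi_1,\dots,\xi_d$ have mean zero under $\rho$, are bounded in absolute value by 2, and have a common variance $v\ge p/2$. If $\gamma$ is the empirical measure of $n'\in[n,2n]$ draws, then with probability at least $1/196$,*

$$\sum_{j=1}^d\Big(\int\xi_j\,d\gamma\Big)_+\ge\frac d{28}\sqrt{\frac pn}.$$

**Proof.** Put $Y_j=\int\xi_j\,d\gamma$ and $W=\sum_j(Y_j)_+$. We have $EY_j^2=v/n'$. Since $n'v\ge1/2$,

$$EY_j^4\le\frac{4n'v+3(n'v)^2}{n'^4}\le11(v/n')^2.$$

Hölder's inequality gives $E|Y_j|\ge(EY_j^2)^{3/2}(EY_j^4)^{-1/2}$, and $E(Y_j)_+=\frac12E|Y_j|$. Hence $EW\ge\frac d7\sqrt{v/n'}$. Also $EW^2\le d^2v/n'$. The Paley–Zygmund inequality gives $P(W\ge EW/2)\ge1/196$. It remains to note that $v/n'\ge p/(4n)$. ∎

### 4.2 Proof of Proposition 2

**Large $\lambda$.** Suppose that $\lambda\ge1/8$. Let $\rho$ give mass $1/2$ to each of the points $(e_0/2,1)$ and $(0,1)$. If $\gamma$ gives mass $a$ to the first, then $\theta^{(\gamma)}=\frac a{4\lambda}e_0$, because $a/(4\lambda)\le2$. Hence

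$$\mathcal L_\rho(\theta^{(\gamma)})-\mathcal L_\rho(\theta^{(\rho)})=\frac{1/2-a}{16\lambda}.$$

The convex set $\mathcal U=\{\gamma:\ 1/2-a\ge1/(28\sqrt{2n})\}$ satisfies (i). Lemma 2 with $d=1$ and $p=1/2$ gives (ii).

**The construction for small $\lambda$.** From now on $\lambda<1/8$. Set

$$d=\min\Big\{D,\ \Big\lfloor\frac n8\Big\rfloor,\ \Big\lceil\frac1{8\lambda^2n}\Big\rceil\Big\},\qquad\kappa_d=\frac d{\lambda n^2},\qquad\sigma=\frac14\sqrt{\frac\lambda d}=\frac1{4n\sqrt{\kappa_d}}.$$

We have $\lambda d\le1/4$. This follows from the second entry in $d$ if $\lambda n\le1$, and from the third otherwise. Choose

$$\begin{aligned}&p=\min\{1/(8d),\ \kappa_d^{-2/3}/n\},&&q=4(p-\sigma),&&\text{if }\kappa_d\le1,\\&p=1/n,&&q=0,&&\text{if }\kappa_d>1.\end{aligned}$$

Since $d\le n/8$ and $\sigma d=\sqrt{\lambda d}/4\le1/8$, in both cases

$$np\ge1,\qquad dp\le1/8,\qquad0\le q\le4p,\qquad\sigma+q/4\le p.\tag{18}$$

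Write $\mathbf e=e_1+\dots+e_d$, and let $\rho$ have the following atoms.

| Atom | $x$ | $w$ | Mass under $\rho$ | Mass under $\gamma$ |
|---|---|---|---|---|
| $\zeta_a$ | $\sqrt\lambda\,(e_0+\mathbf e/\sqrt d)$ | $1/8$ | $3/4-dp$ | $a$ |
| $\zeta_b$ | $q\,\mathbf e$ | $1$ | $1/4$ | $b$ |
| $\zeta_j$, $1\le j\le d$ | $e_j$ | $0$ | $p$ | $p_j$ |

All inputs satisfy $\|x\|_1\le1$, by (18) and $\lambda d\le1/4$.

Balancing rare long inputs against a frequent short one, as with $\zeta_j$ and $\zeta_b$, is a device of Hazan, Koren and Levy [6] for logistic regression. The atom $\zeta_a$ has a different purpose. It ties $\theta_1,\dots,\theta_d$ to a large coordinate $\theta_0$, so that a sampling fluctuation trades penalty for risk at first order.

**The solutions.** Coordinates beyond $d$ vanish at every minimizer. The remaining ones form $\theta^{(\gamma)}$ if and only if

$$2\lambda\theta_0=a\sqrt\lambda\,H_a,\qquad2\lambda\theta_j+p_jH_j=\frac{2\lambda\theta_0}{\sqrt d}+bqH_b\quad(1\le j\le d).\tag{19}$$

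Here $H_a$ and $H_b$ are generalized gradients of $|\cdot|$ at the residuals $w-\langle\theta,x\rangle$ of $\zeta_a$ and $\zeta_b$, and $H_j$ is one at $\theta_j$.

Put $R_0=1/(8\sqrt\lambda)$, so that $2\lambda R_0/\sqrt d=\sigma$. For $\gamma=\rho$, the point $R_0e_0$ satisfies (19) with

$$H_a=\frac1{4a},\qquad H_b=1,\qquad H_j=\frac{\sigma+q/4}p.$$

These values lie in $[0,1]$ by (18). Thus $\theta^{(\rho)}=R_0e_0$. For any $\theta$, writing $\tau=\sum_{j=1}^d|\theta_j|$, we obtain

$$\mathcal L_\rho(\theta)-\mathcal L_\rho(\theta^{(\rho)})\ge\frac14\Big(\Big|1-q\sum_{j=1}^d\theta_j\Big|-1\Big)+p\tau\ge\Big(p-\frac q4\Big)\tau.\tag{20}$$

In particular, $\theta^{(\rho)}$ also minimizes the unpenalized risk.

Now let $a\ge1/4$ and $\theta=\theta^{(\gamma)}$. If the residual of $\zeta_a$ is positive, then $H_a=1$ and $\theta_0=a/(2\sqrt\lambda)\ge R_0$. Otherwise $\theta_0+d^{-1/2}\sum_{j=1}^d\theta_j\ge R_0$. In both cases $\theta_0\ge R_0-\tau/\sqrt d$.

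If $q\tau<1$, then $H_b=1$, and (19) gives

$$(\sigma+bq-p_j)_+\le2\lambda|\theta_j|+2\lambda\tau/d.$$

Summing over $j$, and reading $1/0$ as $\infty$, we conclude that

$$\tau\ge\min\Big\{\frac1q,\ \frac{W(\gamma)}{4\lambda}\Big\},\qquad W(\gamma):=\sum_{j=1}^d(\sigma+bq-p_j)_+.\tag{21}$$

**The set $\mathcal U$.** Let $\mathcal U=\{\gamma:\ a\ge1/4,\ W(\gamma)\ge W_0\}$, with $W_0>0$ chosen below. When $d=1$ this set is defined by two linear inequalities, which proves (iii). The mass of $\zeta_a$ under $\rho$ exceeds $1/2$. By Hoeffding's inequality, the empirical measure in (ii) has $a<1/4$ with probability at most $e^{-n/8}\le e^{-6}$.

*Case $\kappa_d\le1$.* Take $W_0=\frac d{28}\sqrt{p/n}$ and

$$\xi_j=q(\mathbf 1_{\zeta_b}-1/4)-(\mathbf 1_{\zeta_j}-p).$$

Then $\int\xi_j\,d\gamma=\sigma+bq-p_j$. The two indicators are negatively correlated, so $\xi_j$ has variance at least $p(1-p)\ge p/2$. Lemma 2 gives (ii), since $1/196-e^{-6}>e^{-6}$.

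On $\mathcal U$, by (20) and (21), the risk difference is at least

$$\min\Big\{\frac\sigma{4p},\ \frac{\sigma W_0}{4\lambda}\Big\}\ge\min\Big\{\frac{\kappa_d^{1/6}}{16},\ \frac1{448}\sqrt{\frac{dp}{\lambda n}}\Big\},$$

where $dp/(\lambda n)=\min\{1/(8\lambda n),\kappa_d^{1/3}\}$.

*Case $\kappa_d>1$.* Take $W_0=\sigma d/32$. Let $U$ count the atoms among $\zeta_1,\dots,\zeta_d$ that are missing from the sample. Then $W\ge\sigma U$ and

$$EU\ge d(1-1/n)^{2n}\ge d/16.$$

Since $U\le d$, we get $P(U\ge d/32)\ge1/32$, and (ii) follows. On $\mathcal U$, by (20) and (21), the risk difference is at least $pW_0/(4\lambda)=\kappa_d^{1/2}/512$.

In both cases, the risk difference on $\mathcal U$ is at least

$$c\min\{(\lambda n)^{-1/2},\ \max(\kappa_d^{1/6},\kappa_d^{1/2})\}.$$

If $d=D$, this proves (i). If $d=\lfloor n/8\rfloor$, then $\kappa_d^{1/2}\ge\frac14(\lambda n)^{-1/2}$. If $d=\lceil1/(8\lambda^2n)\rceil$, then $\kappa_d^{1/6}\ge(2\lambda n)^{-1/2}$. Since $\Psi(n,D)\le(\lambda n)^{-1/2}$, (i) holds in these cases too. ∎

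### 4.3 Proof of Theorem 2 and the corollaries

**Proof of Theorem 2.** In the Mercer case let $X$ be the closed unit disc in $\mathbb R^2$, let $K(x,y)=\langle x,y\rangle$, and take

$$y_l=\big(\cos(\pi l/N),\ \sin(\pi l/N)\big),\qquad1\le l\le N.$$

In the general case let $X=[-1,1]^N$, let $K(x,y)$ be $\langle x,y\rangle$ clipped to $[-1,1]$, and take

$$y_l=\Big(\frac1{\sqrt2},\ \cos\frac{(2l-1)\pi}{2N},\ \dots,\ \cos\frac{(N-1)(2l-1)\pi}{2N}\Big),\qquad1\le l\le N.$$

In both cases, trigonometric orthogonality gives $\sum_ly_ly_l^\top=\frac N2I$. For $\|x\|_1\le1$ we have $f_\alpha(x)=\langle\theta,x\rangle$ with $\theta=\sum_l\alpha_ly_l$. Every $\theta$ arises in this way, and the least value of $\|\alpha\|_N^2$ that represents it is $2\|\theta\|^2$.

Thus the problems (2) reduce to (17) with $2\lambda$ in place of $\lambda$. We may use $D=1$ in the Mercer case and any $D\le N-1$ in the general case. Changing $\lambda$, $n$ or $\nu$ by a bounded factor changes $\Psi$ by a bounded factor.

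First apply Proposition 2 with $n=m$ and the largest available $D$. This gives a distribution for which

$$P\big(S\ge c\,\Psi(m,\nu)\big)>e^{-6}\ge\delta.\tag{22}$$

Next let $k=\max\{1,\lfloor t/48\rfloor\}$ and $n=\lfloor m/k\rfloor$. Then $6k\le t$ and $48\le n\le96m/t$. Apply Proposition 2 with this $n$ and $D=1$, and split the sample into $k$ blocks of size $n$ or $n+1$. With probability greater than $e^{-6k}\ge\delta$, the empirical measure of every block lies in $\mathcal U$. By convexity, so does $\rho_z$. For this distribution,

$$P\big(S\ge c\,\Psi(m/t,1)\big)>\delta.\tag{23}$$

Choosing the distribution with the larger value of $\Psi$ proves (6). ∎

**Proof of Corollary 1.** The upper bound is (16). By (14),

$$G\ge\max\big\{\lambda S^2,\ \min(|S|/3,\ S^2/9)\big\}.$$

Checking the three entries of $\Psi$ in turn shows that $\max\{\lambda\Psi^2,\min(\Psi,\Psi^2)\}\ge\Gamma$. Hence (22) and (23) hold with $G$ and $\Gamma$ in place of $S$ and $\Psi$. Choose the distribution with the larger value of $\Gamma$. ∎

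**Proof of Corollary 2.** Put $n=m/t$. The choice of $\lambda$ gives $1/(\lambda n^2)=(R/n)^{3/2}\le1$, so $\Gamma(m,1)\le\Gamma(n,1)\le\sqrt{R/n}$. Also $\lambda R^2=\sqrt{R/n}$. For $\|\alpha\|_N\le R$,

$$\mathcal E(f_{\alpha_z})\le F(\alpha_z)\le F(\alpha)+G\le\mathcal E(f_\alpha)+\lambda R^2+G,$$

and (16) completes the proof. ∎

## References

[1] S. Boucheron, G. Lugosi, P. Massart, *Concentration inequalities: A nonasymptotic theory of independence,* Oxford University Press, 2013

[2] O. Bousquet, A Bennett concentration inequality and its application to suprema of empirical processes, *C. R. Math. Acad. Sci. Paris,* 334, 2002, pp. 495-500

[3] O. Bousquet, A. Elisseeff, Stability and generalization, *J. Mach. Learn. Res.,* 2, 2002, pp. 499-526

[4] A. Christmann, I. Steinwart, Consistency and robustness of kernel-based regression in convex risk minimization, *Bernoulli,* 13(3), 2007, pp. 799-819

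[5] S. Hayakawa, Convex-geometric error bounds for positive-weight kernel quadrature, arXiv:2605.05705, 2026

[6] E. Hazan, T. Koren, K. Y. Levy, Logistic regression: Tight bounds for stochastic and online optimization, *Proc. Conference on Learning Theory,* 2014, arXiv:1405.3843

[7] Yu. Lyubarskii, R. Vershynin, Uncertainty principles and vector quantization, *IEEE Trans. Inform. Theory,* 56(7), 2010, pp. 3491-3501

[8] B. H. Sheng, D. H. Xiang, Bound the learning rates with generalized gradients, *WSEAS Trans. Signal Process.,* 8, 2012

[9] K. Sridharan, S. Shalev-Shwartz, N. Srebro, Fast rates for regularized objectives, *Advances in Neural Information Processing Systems,* 21, 2008

[10] I. Steinwart, A. Christmann, *Support vector machines,* Springer, New York, 2008

[11] S. van de Geer, High-dimensional generalized linear models and the lasso, *Ann. Statist.,* 36(2), 2008, pp. 614-645

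[12] Q. Wu, D. X. Zhou, Learning with sample dependent hypothesis spaces, *Comput. Math. Appl.,* 56(11), 2008, pp. 2896-2907
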